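# Scalable Gaussian Process Regression via Overlapping Subsets: A Sharp Limit on the Size of an Environmental Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of environmental mixtures ask how an outcome responds to many exposures at once, and which exposures are responsible. Bayesian kernel machine regression addresses both questions, but its cost is cubic in the sample size $n$, and sample-splitting shortcuts change the posterior. We determine how many exposures $q$ the unchanged posterior can accommodate in almost linear time. We give a deterministic divide-and-conquer algorithm that computes the full-data inclusion probabilities and posterior means to inverse polynomial accuracy in time $n(\log n)^{O(q)}$, for every data set. It integrates over all the spike-and-slab parameters without a Markov chain, and it is almost linear when $q=o(\log n/\log\log n)$. Under the hyperclique hypothesis of complexity theory this range is optimal: for no $c,\gamma>0$ can inclusion probabilities be computed to accuracy $n^{-\gamma}$ in almost linear time with $c\log n/\log\log n$ exposures. With the kernel parameters given, a second algorithm computes the exposure-response surface in almost linear time for all $q=o(\log n)$. Between the two thresholds, selecting exposures is polynomially harder than estimating their joint effect.

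## 1. Introduction

Birth registries and other administrative databases now link health outcomes to many pollutants for hundreds of thousands of people. Samples of this size are valuable because the effects of interest are small. A standard tool for mixtures is Bayesian kernel machine regression (BKMR; Bobb et al., 2015). It places a Gaussian process prior on the exposure-response surface and a spike-and-slab prior on the inverse bandwidth of each exposure. Exposures are then ranked by their posterior inclusion probabilities (PIPs). Each iteration of the usual sampler costs order $n^3$, and the number of iterations needed is unknown.

Sonabend-W et al. (2024) fit BKMR on about $\sqrt n$ random subsets and combine the fits by the median posterior of Minsker et al. (2017). Their guarantee is a contraction rate inherited from a single subset, and it leaves out the selection parameters. Their work raises a more basic question. Can divide-and-conquer return the full-data BKMR answer, selection included, and for how large a mixture?

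Earlier work covers parts of this question. Random splitting can lose accuracy and adaptivity (Szabó and van Zanten, 2019). Inducing-point and banded approximations are accurate for a given kernel under conditions on the design (Burt et al., 2019; Kassi et al., 2026). Sparse Cholesky factors have nearly linear guarantees for Green's functions of elliptic operators, which exclude the Gaussian kernel (Schäfer et al., 2021). Moran and Wheeler (2020) and Kielstra and Lindsey (2024) speed up individual Markov chain iterations. Jiang and Tokdar (2021) study the statistical consistency of Gaussian process variable selection, but not its cost.

On the complexity side, the fast Gauss transform multiplies by the kernel matrix in time $n(\log n)^{O(q)}$ (Greengard and Strain, 1991; Alman et al., 2020). Conditional lower bounds for Gaussian kernel regression and kernel sums are known in dimension of order $\log n$ or more (Backurs et al., 2017; Aggarwal and Alman, 2022). Musco et al. (2018) reduced triangle detection to accurate log-determinants of general matrices, an idea behind our lower bound.

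We show that the limit for BKMR is $\log n/\log\log n$ exposures. Below it we compute the hierarchical posterior summaries in almost linear time, with no assumption on the design or the true surface. At it we prove conditional hardness for the same priors. We also show that estimation with given kernel parameters stays almost linear well beyond this limit. To our knowledge, neither the threshold nor this separation was known.

## 2. Method

### 2.1 Semi-parametric Regression

Observation $i$ has an outcome $Y_i$, confounders $X_i\in\mathbb R^p$ and exposures $Z_i\in\mathbb R^q$. The working model is
$$
Y_i=X_i^\top\beta+h(Z_i)+e_i,\qquad e_i\overset{\rm iid}{\sim} N(0,\sigma^2).
$$
We use it only to define the posterior. The data need not follow it.

### 2.2 Prior Specification

Given $\sigma^2$ and $\theta=(\lambda,r_1,\dots,r_q)$, the function $h$ is a centered Gaussian process with covariance
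$$
\sigma^2\lambda\exp\Big\{-\sum_{j=1}^q r_j(Z_j-Z_j')^2\Big\}.
$$
The prior on $\beta$ is flat, $\sigma^{-2}\sim\mathrm{Gamma}(a_\sigma,b_\sigma)$, and $\lambda$ is gamma distributed. Each $r_j$ is zero with probability $1-\pi_0\in(0,1)$ and otherwise has a slab density $f_1$. The slab may be gamma, uniform, or the law of the reciprocal of a uniform variable. These priors are independent, and their parameters are fixed rational numbers. We write $\mathrm{PIP}_j=\Pi(r_j>0\mid Y)$.

### 2.3 Estimation

Put $z_i=(\sqrt{r_j}Z_{ij})_{j\le q}$, $K=(e^{-|z_i-z_{i'}|^2})_{i,i'}$ and $V=I+\lambda K$. Let the columns of $\Omega$ be an orthonormal basis of the orthogonal complement of the columns of $X$. Set $G=\Omega^\top V\Omega$ and $Q=\Omega G^{-1}\Omega^\top$. Integrating out $(h,\beta,\sigma^2)$ leaves, up to a constant, the log-likelihood
$$
\ell(\theta)=-\tfrac12\log\det G-\nu\log\big(b_\sigma+\tfrac12Y^\top QY\big),\qquad \nu=a_\sigma+\tfrac{n-p}2. \tag{1}
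$$
The usual identities
$$
\det G=\frac{\det V\,\det(X^\top V^{-1}X)}{\det(X^\top X)},\qquad Q=V^{-1}-V^{-1}X(X^\top V^{-1}X)^{-1}X^\top V^{-1}
$$
reduce (1) to $\log\det V$ and linear systems in $V$. If $k_*$ is the vector of kernel values between a profile $Z_*$ and the data, then
$$
\begin{aligned}
E(\beta\mid\theta,Y)&=\hat\beta=(X^\top X)^{-1}X^\top(Y-VQY),\qquad E\{h(Z_*)\mid\theta,Y\}=\lambda k_*^\top QY,\\
\operatorname{var}\{h(Z_*)\mid\theta,Y\}&=\frac{b_\sigma+Y^\top QY/2}{\nu-1}\,(\lambda-\lambda^2k_*^\top Qk_*).
\end{aligned}\tag{2}
$$
Here $\hat\beta$ is the generalized least squares estimate. At the data points the conditional mean of $h$ is $Y-X\hat\beta-QY$.

### 2.4 Fast Inference on Posteriors via Overlapping Subsets

For a subset $S$ of the observations, let $V_S$ be the corresponding principal submatrix. Let $[V_S^{-1}]$ be its inverse padded with zeros, and put $F(S)=(\log\det V_S,[V_S^{-1}])$, with $F(\emptyset)=0$.

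Cut each axis of $z$-space into cells of length $R$. A *box* is a product of $q$ intervals, each consisting of one cell or two adjacent cells. Its sign is $-1$ raised to the number of one-cell sides. Every observation lies in $3^q$ boxes. We will show that, for polylogarithmic $R$ and every design,
$$
F(\{1,\dots,n\})\approx\sum_{\text{boxes }S}\operatorname{sign}(S)\,F(S). \tag{3}
$$
This is a cluster expansion of the kind introduced by Kikuchi (1951). A box may hold many observations, but its kernel matrix has small numerical rank.

It remains to integrate over $\theta$. The posterior can be multimodal and as narrow as $n^{-1/2}$ in each direction, so direct quadrature is too expensive. We instead replace the log-density by a polynomial and expand its exponential in a series. The series has about $n$ terms, and they obey a short recurrence.

**Algorithm 1.** *Full posterior inference via overlapping subsets.*

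1. For each inclusion pattern, place a Chebyshev grid on a transformation of the nonzero entries of $\theta$.
2. For each grid point and each nonempty box, in parallel, compute the local determinant and solve the local linear systems.
3. Combine the boxes by (3), and interpolate the log posterior density and the moments (2).
4. Integrate the interpolants by the recurrence of Lemma 5.
5. Sum over the patterns and normalize.

The tuning constants are given in Supplementary Section A.

## 3. Theoretical Results

Running times count bit operations on a random access machine. Constants may depend on $p$ and the prior, but not on $q$ or the data. *Almost linear* means $n^{1+o(1)}$.

**Assumption 1.** The matrix $X$ has full column rank and $n\ge p+2$. For an integer $L\ge\max(2,q,\log_2n)$, all input numbers are multiples of $2^{-L}$ of absolute value at most $2^L$.

By the *surface summaries* we mean the posterior means of $\beta$ and $h(Z_1),\dots,h(Z_n)$, together with the posterior mean and variance of $h$ at a given profile $Z_*$.

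**Theorem 1.** *Under Assumption 1, Algorithm 1 computes all the PIPs and the surface summaries of the full hierarchical posterior to within $2^{-L}$, deterministically, in time $nL^{O(q)}$.*

For fixed $q$ and $L=O(\log n)$, the entire analysis therefore costs $n$ times a power of $\log n$.

The converse rests on an unconditional reduction. A *cycle instance* on $s$ labels consists of four edge sets $E_i\subset\{1,\dots,s\}^2$, $i\in\mathbb Z_4$. A solution is a choice of labels with $(v_i,v_{i+1})\in E_i$ for every $i$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix any prior from Section 2.2 and any $\delta\in(0,1]$. For large $m$, take a list of cycle instances with at most $m$ edges in total, each on at most $m^\delta$ labels. In time $m^{1+o(1)}$ one can construct a data set with*
$$
p=0,\qquad m\le n\le m^{1+o(1)},\qquad L=O(\log n),\qquad q\le C_0\delta\,\frac{\log n}{\log\log n},
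$$
*such that $\mathrm{PIP}_1-\mathrm{PIP}_2\ge n^{-C_0\delta}$ if some instance has a solution, and $|\mathrm{PIP}_1-\mathrm{PIP}_2|\le n^{-\omega(1)}$ otherwise.*

The next assumption is the smallest case of the hyperclique hypothesis (Lincoln et al., 2018).

**Assumption 2.** For no $\alpha>0$ can one decide in time $O(N^{4-\alpha})$ whether a 3-uniform hypergraph on $N$ vertices has four vertices all of whose triples are edges.

**Corollary 1.** *Fix a prior and $\gamma>0$. Consider computing the PIPs to within $n^{-\gamma}$ for data with $L=O(\log n)$.*

1. *If $q=o(\log n/\log\log n)$, this can be done in almost linear time.*
2. *Under Assumption 2, for every $c>0$ there is $\alpha>0$ such that it cannot be done in time $O(n^{1+\alpha})$ for all data with $q\le c\log n/\log\log n$. If $c,\gamma>C_0$, every $\alpha<1/2$ has this property.*

For $c,\gamma>C_0$, an almost linear algorithm would also detect triangles in graphs in almost linear time, contrary to a separate conjecture of Abboud and Vassilevska Williams (2014).

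The obstruction disappears when $\theta$ is given.

**Theorem 3.** *Under Assumption 1, with $\theta$ part of the input, the surface summaries conditional on $\theta$ can be computed to within $2^{-L}$, deterministically, in time $n(2L/q)^{O(q)}$. For $L=O(\log n)$ this is almost linear whenever $q=o(\log n)$.*

The order $\log n$ is the right one here. For $p=0$ and small $\lambda$, the conditional mean is $\lambda KY+O(\lambda^2n^2|Y|)$, so it determines the kernel sums $KY$. Under the strong exponential time hypothesis, computing such sums to error $n^{-C}$ in dimension $C\log n$ takes nearly quadratic time for large $C$ (Aggarwal and Alman, 2022).

The thresholds differ because iteration can correct a crude solution of a linear system, which allows much smaller local problems. The determinant is also sensitive to closed loops of correlated observations. In dimension of order $\log n/\log\log n$ there is room to draw an arbitrary graph with such loops. The proofs are in the supplementary materials.

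## 4. Discussion

Splitting the sample need not cost any statistical information in BKMR. With overlapping subsets and signed weights, divide-and-conquer reproduces the full-data inclusion probabilities. Under Assumption 2, it does so in almost linear time over the whole range of $q$ in which any algorithm can.

These are asymptotic results with three limitations. First, the exponent in $L^{O(q)}$ is large. We have not implemented Algorithm 1 and do not claim that it is competitive at present registry sizes. Second, the lower bound is conditional and concerns worst-case data. Third, it applies to accuracy $n^{-\gamma}$ for arbitrarily small $\gamma>0$, but not to a fixed accuracy such as $0.01$. Whether fixed accuracy is attainable in almost linear time between the two thresholds remains open.

---

# Supplementary Materials

The constants $C,c>0$ may change from line to line, and we may assume that $L$ is large. A quantity is *negligible* if it is at most $e^{-C'L}$, where $C'$ can be made as large as needed by the choice of tuning constants. We write $\operatorname{Re}A=(A+A^*)/2$. With $a_\xi=(e^{\mathrm i\xi\cdot z_i})_{i\le n}$,
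$$
K=E(a_\xi a_\xi^*),\qquad \xi\sim N(0,2I_q),\qquad 0\preceq a_\xi a_\xi^*\preceq nI. \tag{4}
$$

## A. Proof of Theorem 1

In Lemmas 1–4 we assume $q\le L$ and $n\max(1,|\lambda|)\le e^L$. We will apply them with $L$ replaced by a multiple or a fixed power of itself, which preserves the bound $L^{O(q)}$. The first lemma uses the conjugation device of Combes and Thomas (1973).

**Lemma 1.** *If the points indexed by $A$ and by $A'$ are separated by a slab of width $R$, then $\|(V^{-1})_{AA'}\|\le2e^{-R/\sqrt L}$.*

*Proof.* Let $t$ be normal to the slab and point toward $A$, with $|t|=L^{-1/2}$. Put $\Delta=\operatorname{diag}(e^{t\cdot z_i})$. Completing the square in (4) gives
$$
\Delta K\Delta^{-1}=e^{|t|^2/4}E\big(e^{-\mathrm i\xi\cdot t/2}a_\xi a_\xi^*\big).
$$
The scalar factor has nonnegative real part unless $|\xi\cdot t|>\pi$, which has probability at most $e^{-\pi^2L/4}$. Hence
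$$
\operatorname{Re}(\Delta V\Delta^{-1})\succeq(1-e^{1/4+L-\pi^2L/4})I\succeq I/2,
$$
so $\|\Delta V^{-1}\Delta^{-1}\|\le2$. Undoing the conjugation on the block $(A,A')$ gives the claim. ∎

**Lemma 2.** *If $R=CL^{3/2}$ with $C$ large, the error in (3) is negligible, in absolute value for the determinant and in operator norm for the inverse.*

*Proof.* Let $S$ be the disjoint union of $A,B,A'$, with $A$ and $A'$ separated by a slab of width $R$. Define $\tilde V$ by setting the $(A,A')$ and $(A',A)$ blocks of $V_S^{-1}$ to zero and inverting. All principal submatrices of $V$ have spectrum in $[1,1+e^L]$. Lemma 1, applied to $S$, therefore gives $\|\tilde V-V_S\|\le e^{O(L)-R/\sqrt L}$.

Under $N(0,\tilde V)$, the coordinates in $A$ and $A'$ are independent given those in $B$. Factoring this density shows that
$$
F(S)=F(A\cup B)+F(B\cup A')-F(B)
$$
holds exactly for $\tilde V$. It thus holds for $V$ with error $e^{O(L)-R/\sqrt L}$.

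Now slice any set $S$ into its cells $S_k$ along one axis. Take $A=\bigcup_{i<k}S_i$, $B=S_k$ and $A'=S_{k+1}$, and telescope. This gives
$$
F(S)\approx\sum_kF(S_k\cup S_{k+1})-\sum_kF(S_k),
$$
with at most $|S|$ nonzero errors. Repeating along each axis gives (3) with at most $3^qn=e^{O(L)}$ errors. ∎

**Lemma 3.** *Suppose the points of $S$ lie in a given ball of radius $\rho$, and let $D=\lceil C(\rho^2+L)\rceil$. Then $\log\det V_S$, $K_Sb$ and $V_S^{-1}b$, for $|b|\le1$, can be computed with negligible error in time $|S|\{L\binom{D+q}{q}\}^{O(1)}$.*

*Proof.* Center the ball at zero. We have $e^{-|z-z'|^2}=\sum_a\varphi_a(z)\varphi_a(z')$, where $a$ is a multi-index and $\varphi_a(z)=e^{-|z|^2}(2^{|a|}/a!)^{1/2}z^a$. The terms with $|a|>D$ contribute at most $2^{-D}e^{4\rho^2}$. Round the remaining $\binom{D+q}q$ features to obtain a rational matrix $\Phi$ with $\|K_S-\Phi\Phi^\top\|$ negligible. The Sylvester and Woodbury identities reduce the tasks to exact rational linear algebra on $I+\lambda\Phi^\top\Phi$, which takes polynomial time. ∎

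A box has radius $O(R\sqrt q)=O(L^2)$. Lemmas 2 and 3 therefore evaluate (1) and (2) at one value of $\theta$ in time $nL^{O(q)}$. Here we use $X^\top X\succeq e^{-O(L)}I$, which follows from Assumption 1 because $p$ is fixed.

**Lemma 4.** *On the complex region where $n|\lambda|<e^L$ and the nonzero entries of $\theta$ have arguments of modulus less than $1/(12L)$, the function $\ell$ is analytic and $O(nL)$. The functions in (2) are analytic and bounded by $e^{O(L)}$ there.*

*Proof.* Write $t_0=\arg\lambda$ and $t_j=\arg r_j$, and define $z_i$ using $|r_j|$. Then
$$
\lambda K=|\lambda|\int e^{\mathrm it_0}\prod_{j}\Big\{(4\pi e^{\mathrm it_j})^{-1/2}\exp(-e^{-\mathrm it_j}\xi_j^2/4)\Big\}\,a_\xi a_\xi^*\,d\xi .
$$
For $|\xi|^2\le64L$, the scalar weight has argument at most $(1+q/2+16L)/(12L)<\pi/2$ in modulus. Over the remaining $\xi$, its modulus integrates to at most $2^qe^{-4L}$. Hence $\operatorname{Re}V\succeq I/2$ and $\operatorname{Re}G\succeq I/2$.

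It follows that $\|Q\|\le2$ and $\operatorname{Re}(Y^\top QY)\ge0$. The eigenvalues of $G$ have real part at least $1/2$ and modulus at most $1+e^L$. The claims follow on using principal logarithms in (1), with $\log\det G=\operatorname{tr}\log G$. ∎

The next lemma combines moment recurrences, as in the holonomic gradient method (Nakayama et al., 2011), with binary splitting (Chudnovsky and Chudnovsky, 1990). Its cost is linear in the height $B$ of the log-density, in every dimension.

**Lemma 5.** *Let $P$ be a polynomial in $k$ variables of degree at most $D$, whose coefficients have at most $\tau$ binary digits on each side of the point. Suppose $|P|\le B$ on $[-2,2]^k$, where $4\le4B\le2^D$. Put $M=2D$ and $W(x)=\sum_jx_j^M$. Then all the integrals*
$$
\int_{\mathbb R^k}x^ae^{P-W}dx,\qquad|a|\le kM,
$$
*can be computed to within $e^{-2B}$ in time $B(kM)^{O(k)}\tau^{O(1)}$.*

*Proof.* If $y=|x|_\infty\ge2$, Chebyshev's bound on the growth of a polynomial, applied on the line through $0$ and $x$, gives
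$$
|P(x)|\le By^D\le W(x)/4. \tag{5}
$$
Put $\mu_N(g)=\int gP^Ne^{-W}dx$. The desired integral is $\sum_N\mu_N(x^a)/N!$. By (5), the terms with $N>N_0$ sum to at most
$$
2^{-N_0}\int|x^a|e^{2|P|-W}dx\le2^{-N_0}e^{2B}\int|x^a|e^{-W/2}dx\le 2^{-N_0}e^{2B+O(k^2)}.
$$
So $N_0=O(B+k^2)$ terms suffice.

We have $\mu_{N+1}(x^a)=\mu_N(x^aP)$. A monomial of $x^aP$ with degree above $kM$ has the form $x^bx_j^{M-1}$ for some $j$. Integration by parts gives
$$
M\mu_N(x^bx_j^{M-1})=\mu_N(\partial_jx^b)+N\mu_{N-1}(x^b\partial_jP).
$$
Both polynomials on the right have degree at most $kM+2D-M=kM$. The vectors $t_N=(\mu_N(x^a)/N!)_{|a|\le kM}$ therefore satisfy
$$
(N+1)t_{N+1}=A_0t_N+A_1t_{N-1},\qquad t_{-1}=0,
$$
for explicit rational matrices $A_0,A_1$ of size $(kM)^{O(k)}$.

Each step multiplies $(t_N,t_{N-1},\sum_{i\le N}t_i)$ by an integer matrix and divides by an integer, all with $(kM\tau)^{O(1)}$ digits. Multiply the $N_0$ matrices, and the denominators, along a balanced binary tree. With fast integer multiplication, each of its $O(\log N_0)$ levels costs $N_0(kM)^{O(k)}\tau^{O(1)}$. Powers of $\log N_0$ are absorbed because $\log B\le M$.

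Finally, $\mu_0(x^a)=\prod_j(2/M)\Gamma\{(a_j+1)/M\}$ if all $a_j$ are even, and it is zero otherwise. These values are needed to $N_0(kM\tau)^{O(1)}$ digits. Binary splitting of the incomplete gamma series computes them in time nearly linear in the number of digits (Haible and Papanikolaou, 1998). ∎

**Proof of Theorem 1.** *Step 1: reduction to a cube.* For real $\theta$ we have $\ell\le Cn$, and $\ell\ge-CnL$ when $\lambda\le1$. So the posterior is at most $e^{CnL}$ times the prior. The conditional moments that we need are at most $e^{O(L)}(1+\lambda)^2$. We may therefore truncate the gamma priors in $\theta$ at $C'nL$, with negligible effect.

Fix an inclusion pattern, with $k\le q+1$ nonzero entries in $\theta$. Each entry, or its reciprocal, is now a variable $u$ with density proportional to $u^{a-1}e^{-bu}$ on an interval $(u_0,u_1)$, where $u_1=O(nL)$. Substitute
$$
u=\frac{u_0+u_1e^s}{1+e^s},\qquad s\in\mathbb R .
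$$

On each half-line $\pm s\ge C_1L$, with the other variables fixed, the entries of $V$ vary negligibly. If the parameter tends to a finite limit, this holds because the exposures are bounded by $2^L$. If $r_j\to\infty$, it holds because distinct exposure values differ by at least $2^{-L}$. Since $\ell$ is $e^{O(L)}$-Lipschitz on $\{V\succeq I\}$, it varies by at most 1 on that half-line.

The prior density of $s$ on the half-line is within a constant factor of a multiple of $e^{-c|s|}$, with $c\in\{1,a\}$. So for $C_2$ large, the event that some $|s_j|$ exceeds $C_2L$ has negligible posterior probability. Put $s=2C_2Lx$. Almost all the mass now lies in $[-1/2,1/2]^k$.

*Step 2: interpolation.* Let $f(x)$ be the log of the unnormalized posterior density, including the prior weight of the pattern. For small $|\operatorname{Im}s|$ we have $|\arg u|\le|\operatorname{Im}s|$ and $|u|\le2u_1$. By Lemma 4, $f$ is analytic and $O(nL^2)$ when $|\operatorname{Re}x_j|\le3$ and $|\operatorname{Im}x_j|\le c/L^2$ for all $j$.

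Interpolate $f$ on $[-2,2]^k$ at Chebyshev points, with degree $L^5$ in each variable. The univariate error is $e^{O(L)-cL^3}$ and the univariate Lebesgue constant is $O(\log L)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Compute the node values to within $e^{-L^3}$ and round the coefficients to $L^{O(1)}$ digits. The resulting polynomial $P$ satisfies $|P-f|\le e^{-L^2}$ on the cube.

Interpolate each required conditional first or second moment in the same way. Each interpolant $g$ is $e^{O(L)}$ on the cube, and its coefficients have absolute sum $e^{O(L^6)}$. There are $L^{O(q)}$ nodes, so this step costs $nL^{O(q)}$.

*Step 3: integration.* Apply Lemma 5 with $D=kL^5$ and $B=nL^7$. We compare $e^{P-W}$ with $e^f$ on three regions.

- On $[-1/2,1/2]^k$ we have $W\le k2^{-M}$, so their ratio is negligibly different from 1.
- On the rest of $[-2,2]^k$ we have $e^{P-W}\le2e^f$, and Step 1 applies.
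- Outside that cube, $W\ge2^M$, $|P|\le W/4$ and, as in (5), $|g|\le W$. The contribution is at most $C^k\exp(-2^{M-2})$.

Since $\int e^f\ge e^{-O(nL^2)}$, these errors and that of Lemma 5 are negligible relative to $\int e^f$. Round the normalized moments to $L^{O(1)}$ digits. Each posterior expectation then costs a further $L^{O(q)}$. Summing over the $2^q$ patterns completes the proof. ∎

## B. Proofs of Theorem 2 and Corollary 1

In this section $L=\log m$. We build a signed sum of log-determinants that detects a solution. We then realize it as a log-likelihood ratio between exposures 1 and 2.

### B.1 Writing a label along a cheap path

Put $J=\lfloor0.1\log_5L\rfloor$ and $d=\lceil8\delta L/J\rceil$. Let $k_0$ be a power of two in $[L^{0.4},2L^{0.4})$, and put $H=2J(k_0+1)$.

**Lemma 6.** *Each label $v$ can be given a path $0=\phi_0(v),\phi_1(v),\dots,\phi_H(v)$ in $\mathbb R^d$ such that:*

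1. *$\sum_t|\phi_{t+1}(v)-\phi_t(v)|^2\le C\delta L$, with $C$ absolute;*
2. *for each $t$, the matrix $(e^{-|x-x'|^2/2})$ indexed by the distinct values of $\phi_t$ has row sums at most 2;*
3. *$|\phi_H(v)-\phi_H(v')|^2\ge2L^{1.1}$ for $v\ne v'$.*

*Proof.* The greedy Gilbert–Varshamov construction gives at least $e^{d/8}$ vectors in $\{0,1\}^d$ at mutual Hamming distance at least $d/4$, in time $2^{O(d)}=m^{o(1)}$. Give each label a distinct sequence $b_1(v),\dots,b_J(v)$ of these vectors, and put $b_j=0$ for $j>J$. Define
$$
\psi_0=0,\qquad\psi_j=5\psi_{j-1}+8b_j\quad(j\le2J).
$$
The path goes from $\psi_{j-1}$ to $5\psi_{j-1}$ in $k_0$ equal steps, and then to $\psi_j$ in one step.

Since $|\psi_j|\le2\cdot5^j\sqrt d$ and $5^{4J}\le k_0$, the equal steps contribute at most $3d$ to the sum in claim 1. The other steps contribute at most $64dJ$.

Let $j\le J$. If two sequences first differ at position $j-i$, their values of $\psi_j$ are at distance at least $8\cdot5^i\sqrt d\,(1/2-1/4)=2\cdot5^i\sqrt d$. The row sums for $\psi_j$ are thus at most
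$$
1+\sum_{i\ge0}2^{d(i+1)}e^{-2\cdot25^id}\le2 .
$$
Every $\phi_t$ is such a $\psi_j$ multiplied by a factor of at least 1, which proves claim 2. Finally $\phi_H=5^J\psi_J$, so the squared distances in claim 3 are at least $4d\,25^J\ge2L^{1.1}$. ∎

### B.2 Encoding a cycle instance

Discard instances with an empty edge set. Regard $\mathbb R^{4d}$ as four registers indexed by $\mathbb Z_4$. For $i\in\mathbb Z_4$ and $0\le t<2H$, define the *layer* $(i,t)$ as follows. Each edge $(v,v')\in E_i$ gives the point with
$$
\phi_{\min(H,2H-t)}(v)\ \text{ in register }i,\qquad\phi_{\min(H,t)}(v')\ \text{ in register }i+1,
$$
and zeros elsewhere. Coincident points within a layer are merged.

Index the $T=8H=O(L^{0.4}\log L)$ layers in this order by $\mathbb Z_T$. Let $M_t$ be the kernel matrix between layers $t$ and $t+1$, and put $\mathcal T=\operatorname{tr}(M_0\cdots M_{T-1})\ge0$.

Suppose that all coordinate weights $r_j$ lie in $[1/2,2]$. Call a register *full* in a layer if it holds the values $\phi_H$. Every layer has a full register, so by claims 2 and 3 its own kernel matrix has norm at most 3. Positive semidefiniteness then gives $\|M_t\|\le3$. We claim that
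$$
\mathcal T\ge m^{-C\delta}\ \text{ if there is a solution},\qquad \mathcal T\le T3^Tm^2e^{-L^{1.1}}\ \text{ otherwise}. \tag{6}
$$

For the first bound, follow the points generated by a solution and use claim 1.

For the second, note that register $i+1$ is full from layer $(i,H)$ to layer $(i+1,H)$. In each $M_t$ on that stretch, set to zero the entries at which this register changes. By claim 3, this alters $M_t$ by at most $me^{-L^{1.1}}$ in norm. A surviving closed walk passes through an edge of $E_i$ at layer $(i,H)$, and consecutive edges share their endpoint. It would thus be a solution, so the modified trace is zero. This proves (6).

### B.3 Extracting the trace from determinants

Add $T$ *tag* coordinates, with unit vectors $u_t$, $t\in\mathbb Z_T$, and weights $\rho_t$. For $\epsilon\in\{\pm1\}^T$, append the tag $u_t+\epsilon_tu_{t+1}$ to each point of layer $t$. Let $K^\epsilon$ be the kernel matrix of all the tagged layers. Its $T$ diagonal blocks have norm at most 3, so $\|K^\epsilon\|\le3T$.

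The sign $\epsilon_t$ affects only the block between layers $t$ and $t+1$, and its transpose. That block is $(\alpha_t+\epsilon_t\gamma_t)M_t$, where $\alpha_t$ does not depend on $\epsilon$ and
$$
\gamma_t=\tfrac12e^{-\rho_t-\rho_{t+2}}(1-e^{-4\rho_{t+1}}).
$$
Put $\chi(\epsilon)=\prod_t\epsilon_t$, and expand $\operatorname{tr}\{(K^\epsilon)^T\}$ over closed walks on the layers. Summing against $\chi$ removes every walk that misses some link $\{t,t+1\}$. Only the $2T$ circuits of the cycle remain, so
$$
\sum_\epsilon\chi(\epsilon)\operatorname{tr}\{(K^\epsilon)^T\}=2^{T+1}T\,\mathcal T\prod_t\gamma_t. \tag{7}
$$

Let $D=\lceil L^{0.8}\rceil$. Let $c_j$ be $D!$ times the coefficient of $x^T$ in the $j$th Lagrange polynomial for the nodes $0,\dots,D$. The $c_j$ are integers with $|c_j|\le2^D(D+1)!=m^{o(1)}$, and
$$
\sum_jc_jj^k=D!\,1\{k=T\}\qquad(0\le k\le D).
$$
Define
$$
\Sigma=\sum_{\text{instances}}\ \sum_{\epsilon}\ \sum_{j=1}^D\chi(\epsilon)\,c_j\log\det(I+j\lambda K^\epsilon).
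$$

Let $w$ be a power of four in $[e^{L^{0.3}},4e^{L^{0.3}})$. Suppose that $w\lambda\in[11,13]$ and that all weights, including the $\rho_t$, lie in $[1/2,2]$. Expand the logarithms in powers of $\lambda$. The terms of order above $D$ total at most $m^{1+o(1)}(3TD\lambda)^D\le e^{-L^{1.1}/2}$. Since $T$ is even, (7) gives
$$
\Sigma=-D!\,2^{T+1}\lambda^T\prod_t\gamma_t\sum_{\text{instances}}\mathcal T+O(e^{-L^{1.1}/2}).
$$
The factor before the sum has logarithm $o(L)$. By (6), with an absolute constant $C$,
$$
-\Sigma\ge m^{-C\delta}\ \text{ if some instance has a solution},\qquad|\Sigma|\le m^{-\omega(1)}\ \text{ otherwise}. \tag{8}
$$
If instead $\rho_0=0$, then $K^\epsilon$ does not depend on $\epsilon_{T-1}$, and so $\Sigma=0$.

### B.4 The data set

There are $q=4d+T+1=O(\delta L/\log L)$ exposures, with unit vectors $e_j$. Exposures 1 and 2 are two alternative carriers of tag coordinate 0. The others carry the registers and the remaining tags.

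Put $r^*=\log(12/5)$. By multiplying all exposures by a dyadic constant, we may assume that $f_1$ is bounded below on an interval $\mathcal I\subset[1/2,2]$ centered at $r^*$. A *pair along $e$* consists of $w$ observations at $0$ and $w$ at $e$. The data consist of three kinds of blocks.

* **Graph blocks.** For each instance, $\epsilon$ and $j$, take $|c_j|$ copies of the tagged design with every point repeated $j$ times. Tag coordinate 0 is stored in exposure 1 if $\chi(\epsilon)c_j>0$ and in exposure 2 otherwise. The other of these two exposures is zero, and so are the outcomes. Each copy has log-determinant $\log\det(I+j\lambda K^\epsilon)$. Let $n_1$ be the larger of $m$ and the number of these observations.
* **Penalty blocks.** Take $n_1$ pairs along $e_1$ and $n_1$ along $e_2$, with zero outcomes. Let $n_0$ be the total number of observations so far.
* **Calibration blocks.** Take $n_2=\lceil n_0L^2\rceil$ pairs along each of $e_1+e_2,e_3,\dots,e_q$. The outcomes are $5/\sqrt w\pm1$ at the first site and $1/\sqrt w\pm1$ at the second, with each sign used $w/2$ times per site.

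Translate the $b$th block by $bm^{20}(1,\dots,1)$. Then $m\le n\le m^{1+o(1)}$, all entries have $O(\log m)$ binary digits, and the construction takes time $m^{1+o(1)}$.

### B.5 The posterior

Let $\mathcal G$ be the event that $w\lambda\in[11,13]$ and that $r_1+r_2,r_3,\dots,r_q$ all lie in $\mathcal I$.

*Step 1: $\Pi(\mathcal G^c\mid Y)=O(e^{-m})$.* The event $\lambda>m^3$ can be discarded, because the posterior is at most $e^{O(nL)}$ times the prior. Where $\max_jr_j\ge m^{-30}$, kernel entries between blocks are at most $e^{-m^{10}/4}$. On that region we replace $V$ by its block diagonal part. By (1), this changes the posterior of $\theta$ by $O(e^{-m})$ in total variation.

Now retain $\sigma^2$ as a parameter, and call $-2$ times the log-likelihood, without its constant, the deviance. Consider a calibration pair with effective weight $r$. Put $\kappa=w\lambda$ and $v_\pm=1+\kappa(1\pm e^{-r})$. Diagonalizing its covariance gives the deviance
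$$
\Big\{(2w-2)\log\sigma^2+\frac{2w}{\sigma^2}\Big\}+\Big\{\log(\sigma^2v_+)+\frac{18}{\sigma^2v_+}\Big\}+\Big\{\log(\sigma^2v_-)+\frac{8}{\sigma^2v_-}\Big\}.
$$
The three terms are minimized simultaneously, at $\sigma^2=w/(w-1)$, $\sigma^2v_+=18$ and $\sigma^2v_-=8$. As $w\to\infty$, the minimizing $(\kappa,r)$ tends to $(12,r^*)$, and the minimum is
$$
2w+2+\log144+o(1)<2w+7.
$$
A small excess over the minimum forces $(\sigma^2,v_+,v_-)$ to be near $(1,18,8)$. Outside $\mathcal G$, the total calibration deviance therefore exceeds its minimum by at least $cn_2$. The other blocks have deviance at least $n_0\log\sigma^2$.

Next suppose $\max_jr_j<m^{-30}$. Let $\bar Y$ be $Y$ centered within each block, so that $|\bar Y|^2$ equals $2w+8$ per calibration pair. The two sites of a pair are within $2m^{-15}$ of each other in the feature space of the kernel, so $\bar Y^\top K\bar Y\le4nm^{-30}|\bar Y|^2$. Hence
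$$
Y^\top V^{-1}Y\ge2Y^\top\bar Y-\bar Y^\top V\bar Y\ge(1-m^{-24})|\bar Y|^2 .
$$
Since $\det V\ge1$, the deviance is at least $n_0\log\sigma^2$ plus, for each calibration pair,
$$
\min_{\sigma^2}\Big\{2w\log\sigma^2+(1-m^{-24})\frac{2w+8}{\sigma^2}\Big\}=2w+8-o(1).
$$
The excess is again at least $cn_2$.

Normalize the likelihood by the maximal calibration likelihood. The two regions just treated have integrated likelihood at most $e^{-cn_2}E(\sigma^{-n_0})=e^{-cn_2+O(n_0L)}$, where $E$ is the prior expectation. An $m^{-4}$-neighborhood of the minimizer within $\{r_2=0\}$ has integrated likelihood at least $e^{-O(n_0+qL)}$. As $n_2\ge n_0L^2$, Step 1 follows.

*Step 2: with probability bounded below, exactly one of exposures 1 and 2 is included.* On $\mathcal G$, suppose $0<r_2\le r_1$, and move $(r_1,r_2)$ to $(r_1+r_2,0)$. The calibration blocks are unaffected.

A penalty pair has log-determinant $g(r)=\log\{(1+\kappa)^2-\kappa^2e^{-2r}\}$, and $g''\le-c$ on $[0,2]$. The move therefore lowers the penalty deviance by
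$$
n_1\{g(r_1)+g(r_2)-g(r_1+r_2)-g(0)\}\ge cn_1r_1r_2\ge c'n_1r_2 .
$$

For a graph block and $j\in\{1,2\}$, let $\Delta$ be the diagonal matrix of exposure $j$ before translation, so that $\|\Delta\|\le1$. Then $\partial K/\partial r_j=-(\Delta^2K-2\Delta K\Delta+K\Delta^2)$, which gives $|\partial\log\det V/\partial r_j|\le4\lambda\operatorname{tr}K$. The graph deviance thus changes by at most $8\lambda n_1r_2$. Since $\lambda\to0$, the move increases the likelihood. The case $r_1\le r_2$ is symmetric.

Let $\Pi_1$ be the posterior probability of $\mathcal G\cap\{r_2=0\}$, and $\Pi_2$ that of $\mathcal G\cap\{r_1=0\}$. On $\mathcal I$, the convolution $f_1*f_1$ is bounded above and $f_1$ is bounded below. So the part of $\mathcal G$ where both exposures are included has probability at most $C(\Pi_1+\Pi_2)$. With Step 1, this gives $\Pi_1+\Pi_2\ge c$.

*Step 3: comparison.* Compare $(r_1,r_2)=(r,0)$ with $(0,r)$, holding the other parameters fixed. The prior, penalty and calibration terms agree. The graph deviances differ by $\Sigma|_{\rho_0=r}-\Sigma|_{\rho_0=0}=\Sigma|_{\rho_0=r}$. The likelihood ratio is therefore $e^{-\Sigma/2}$.

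By (8) and Step 2, $\Pi_1-\Pi_2\ge cm^{-C\delta}$ if there is a solution, and $|\Pi_1-\Pi_2|\le m^{-\omega(1)}$ otherwise. Finally,
$$
\mathrm{PIP}_1-\mathrm{PIP}_2=\Pi_1-\Pi_2+O(e^{-m}),
$$
which proves Theorem 2. ∎

### B.6 Proof of Corollary 1

Part 1 follows from Theorem 1. For part 2, choose $\delta\in(0,1]$ with $C_0\delta<\min(c,\gamma)$. We pass from hypercliques to cycles as in Lincoln et al. (2018).

Split the $N$ vertices into groups of size about $N^\delta$. For each ordered quadruple of groups, form a cycle instance whose labels are pairs of vertices from consecutive groups. Join $(x_i,x_{i+1})$ to $(x_{i+1},x_{i+2})$ in $E_i$ when $\{x_i,x_{i+1},x_{i+2}\}$ is a hyperedge. Solutions are exactly the four-vertex cliques with one vertex from each group of the quadruple.

The total number of edges is at most $m=CN^{4-\delta}$, and each instance has $O(N^{2\delta})\le m^\delta$ labels. By Theorem 2, PIPs accurate to $n^{-\gamma}$ decide whether there is a clique. An $O(n^{1+\alpha})$ algorithm would do so in time $N^{(4-\delta)(1+\alpha)+o(1)}$, which contradicts Assumption 2 for $\alpha=\delta/4$.

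If $c,\gamma>C_0$, use a single group and apply Theorem 2 with $\delta=1$ and $m=4N^3$. This excludes every $\alpha<1/2$. For the statement about triangles, let $E_0=E_1=E_2$ be the edge set of the graph and let $E_3$ be the identity relation. ∎

## C. Proof of Theorem 3

By Section 2.3, it suffices to solve $Vx=b$ with negligible error for $|b|\le1$. After multiplying $L$ by a constant, we have $n\max(1,\lambda)\le e^L$. We build an additive Schwarz preconditioner (see Toselli and Widlund, 2005) with condition number $C^q$ for every design.

**Lemma 7.** *Let $U_\omega=\operatorname{diag}(e^{\mathrm i\omega\cdot z_i})$. For $S=V$ and for $S=V^{-1}$,*
$$
U_\omega SU_\omega^*\preceq2e^{|\omega|\sqrt L+|\omega|^2/4}\,S .
$$

*Proof.* The matrix $U_\omega KU_\omega^*$ is given by (4) with $\xi\sim N(\omega,2I)$. Under this law, the density ratio against $N(0,2I)$ exceeds $e^{|\omega|\sqrt L+|\omega|^2/4}$ with probability at most $e^{-L}$. So
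$$
U_\omega KU_\omega^*\preceq e^{|\omega|\sqrt L+|\omega|^2/4}K+ne^{-L}I,
$$
which proves the claim for $V$. For $V^{-1}$, apply this to $-\omega$, invert, and conjugate by $U_\omega$. ∎

Put $R=2\sqrt{L/q}$ and $y_i=z_i/R$. For $t\in\mathbb R^q$, let $W_t=\operatorname{diag}(e^{-|y_i-t|^2})$.

**Lemma 8.** *For $S\in\{V,V^{-1}\}$ and every $t_0\in\mathbb R^q$, we have $\sum_{k\in t_0+\mathbb Z^q}W_kSW_k\preceq C^qS$.*

*Proof.* We have $W_k=(4/\pi)^{q/2}\int e^{-2|t-k|^2}W_t^2\,dt$. The Cauchy–Schwarz inequality and the bound $\sum_ke^{-2|t-k|^2}\le C^q$ give
$$
\sum_kW_kSW_k\preceq C^q\int W_t^2SW_t^2\,dt=C^q(\pi/4)^{q/2}\,E(U_\omega SU_\omega^*),
$$
where $\omega=\sqrt2\,g/R$ and $g\sim N(0,I_q)$. The equality holds because both sides multiply the entries of $S$ by the same multiple of $e^{-|y_i-y_{i'}|^2}$. Our choice of $R$ gives $|\omega|\sqrt L+|\omega|^2/4\le q+|g|^2/4$. Now apply Lemma 7 and $Ee^{|g|^2/4}=2^{q/2}$. ∎

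For $k\in\mathbb Z^q$ let $B_k=\{i:|y_i-k|^2\le C_1L\}$, with $C_1$ large, and define
$$
\mathcal M=\sum_kW_k[V_{B_k}^{-1}]W_k .
$$
We claim that
$$
C^{-q}V^{-1}\preceq\mathcal M\preceq C^qV^{-1}. \tag{9}
$$
The upper bound follows from $[V_{B_k}^{-1}]\preceq V^{-1}$ and Lemma 8.

For the lower bound, put
$$
\tilde W_k=(2/\pi)^{q/2}\int_{[-1/2,1/2]^q}e^{2|t|^2}W_{k+2t}\,dt .
$$
The $i$th diagonal entry of $W_k\tilde W_k$ is $(2/\pi)^{q/2}\int_{[-1/2,1/2]^q}e^{-2|y_i-k-t|^2}dt$. Hence $\sum_kW_k\tilde W_k=I$. Also $\sum_k\tilde W_kV\tilde W_k\preceq C^qV$, by the Cauchy–Schwarz inequality and Lemma 8.

Given $x$, let $v=V^{-1}x$, and let $v_k$ be $\tilde W_kv$ with the entries outside $B_k$ set to zero. By the Gaussian decay of $\tilde W_k$, the sum $\sum_k|\tilde W_kv-v_k|$ is a negligible multiple of $|v|$. Therefore
$$
\tfrac12v^\top Vv\le\sum_k(W_kx)^\top v_k\le(x^\top\mathcal Mx)^{1/2}\Big(\sum_kv_k^\top Vv_k\Big)^{1/2}\le(x^\top\mathcal Mx)^{1/2}(C^qv^\top Vv)^{1/2}.
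$$
Since $v^\top Vv=x^\top V^{-1}x$, this proves (9).

By a volume comparison, each observation lies in at most $(CL/q)^{q/2}$ sets $B_k$, and these can be listed one coordinate at a time. In $z$-space each $B_k$ has squared radius $O(L^2/q)$, so the rank in Lemma 3 is at most $(CL/q)^{2q}$. Powers of $L$ are absorbed because $(2L/q)^q\ge L$. Thus $\mathcal M$ can be applied with negligible error in time $n(2L/q)^{O(q)}$.

The same holds for $V$. To compute $(Kx)_i$, take the lattice point $k$ nearest to $y_i$. Points outside $B_k$ contribute negligibly, and Lemma 3 handles the rest.

Finally, start from zero and iterate
$$
x\leftarrow x+C^{-q}\mathcal M(b-Vx),
$$
with $C$ as in (9). Each step contracts the error in the $V$-norm by the factor $1-C^{-2q}$, so $O(C^{2q}L)$ steps suffice. Errors made within a step are amplified by at most $e^{O(L)}$ and remain negligible. The total time is $n(2L/q)^{O(q)}$. When $L=O(\log n)$ and $q=o(\log n)$, we have $q\log(2L/q)=o(\log n)$, so this is almost linear. ∎
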